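# Optimal rates of Γ_C-approximation for Hadamard well-posed vector optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how fast polynomial or Lipschitz problems can $\Gamma_C$-converge to a given vector optimization problem. For bounded, strongly lower $C$-semicontinuous objectives on a $d$-dimensional cube with values in $R^m$, $m\ge2$, we determine the worst-case degree and Lipschitz constant needed for a small prescribed accuracy. The estimates hold for every modulus of continuity and every closed, convex, pointed cone with interior points, and they are sharp up to factors depending only on $d$ and $m$. Without continuity, the optimal rate for polynomials of degree $n$ is $n^{-d/(d+m-1)}$, although each of the usual scalarizations admits the rate $n^{-1}$. The same polynomial rates are optimal for approximating the efficient solutions together with their values.

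**Keywords** Vector optimization · $\Gamma_C$-convergence · Hadamard well-posedness · Polynomial approximation · Rate of convergence

## 1 Introduction

Hadamard well-posedness expresses that the solutions of a problem depend continuously on its data. For vector problems, Huang [4] studied this dependence under Painlevé–Kuratowski and Mosco convergence. Oppezzi and Rossi [8,9] introduced $\Gamma_C$-convergence of vector-valued functions and derived stability results from it. Li and Zhang [5] defined Hadamard well-posedness of a problem $(S,f)$ *with respect to* a sequence $\{f_n\}$ that $\Gamma_C$-converges to $f$. They studied it by scalarization, assuming that $f$ is strongly upper $C$-semicontinuous.

In these works the sequence is given in advance. If it is meant to replace $f$ by more regular objectives, one also wants to know how good it can be. For instance, in [5, Example 2.1(i)] a discontinuous objective is approached to within $1/n$ by functions with Lipschitz constant $n$. Is this always possible? What can be achieved with polynomials of degree $n$? Do the scalarized problems predict the answer?

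For scalar functions, such questions have been studied extensively. Sendov [13] showed that bounded functions on an interval can be approximated by polynomials at the rate $(\log n)/n$ in the Hausdorff distance between completed graphs. Royset [12] estimated the error of piecewise polynomial approximation of lower semicontinuous functions in an epigraphical distance. For vector problems, Papadimitriou and Yannakakis [10] bounded the size of approximate Pareto sets, which concerns objective values only. For $\Gamma_C$-approximation by polynomials, the only general estimate known to us is the one inherited from uniform approximation. This is Jackson's rate $n^{-\alpha}$ for $\alpha$-Hölder functions (see [15]), and it gives nothing for discontinuous objectives. The scalar results cannot be applied to each criterion separately, since $\Gamma_C$-convergence requires all criteria to be recovered at the same points.

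In this paper, we answer these questions for bounded, strongly lower $C$-semicontinuous $f:[-1,1]^d\to R^m$, $m\ge2$. Suppose that $f$ has modulus $\omega$, normalized by $\omega(1)=1$. We do not require $\omega(0+)=0$. Put

$$M_\omega(\delta)=\inf_{0<r\le\delta}\Big(\frac{\delta}{r}\Big)^{d}\Big(1+\frac{\omega(r)}{\delta}\Big)^{m-1}.\tag{1}$$

We prove that, in the worst case and up to factors depending only on $d$ and $m$, a small accuracy $\delta$ requires

$$\text{degree }\ \delta^{-1}M_\omega(\delta)^{1/d},\qquad\text{or Lipschitz constant }\ M_\omega(\delta)^{1/\min\{d,m-1\}}.$$

For $\omega(r)=r^\alpha$, $0\le\alpha\le1$, the optimal polynomial rate is therefore $n^{-\beta}$, where

$$\beta=\max\Big\{\alpha,\ \frac{d}{d+(1-\alpha)(m-1)}\Big\}.\tag{2}$$

Thus, for $0<\alpha<1$, Jackson's rate can be improved exactly when $\alpha(m-1)<d$. For $\alpha=0$, accuracy $O(1/n)$ with Lipschitz constant $n$ is available throughout the class exactly when $m\le d+1$. Our polynomials also reproduce the efficient solutions and their values at the rate $n^{-\beta}$, without any convexity or growth condition, and this rate is optimal as well.

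Three ideas are borrowed. The upper bounds use Hermite–Fejér kernels [2] and a grid argument of the kind used in [10]. The lower bound on the degree counts connected components, in the tradition of Warren [16]. Sharpness for every modulus relies on a theorem of Stong [14] about maps between integer lattices.

Section 2 introduces two distances between problems and relates them to Hadamard well-posedness. Section 3 constructs the approximations. Section 4 proves that they are optimal and draws the consequences.

## 2 Preliminaries and notations

Let $S=[-1,1]^d$, and let $Y=R^m$ be ordered by a closed, convex, pointed cone $C$ with $\operatorname{int}C\ne\emptyset$. We write $y\le y'$ for $y'-y\in C$. Fix $q\in\operatorname{int}C$ and put

$$\xi(y)=\min\{t\in R: y\le tq\},\qquad \|y\|=\max\{\xi(y),\xi(-y)\}.$$

Then $\|\cdot\|$ is a norm, and $\xi$ is monotone and 1-Lipschitz. The symbol $|\cdot|$ denotes the maximum norm in any coordinate space. Lipschitz constants of maps from $S$ to $Y$ refer to $|\cdot|$ on $S$ and $\|\cdot\|$ on $Y$. Degree means total degree. Throughout,

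$$k=m-1,\qquad s=\min\{d,k\},$$

and $c,K$ are positive constants that depend only on $d,m$ and may change from line to line.

**Lemma 2.1** *There are linear coordinates on $Y$ in which $q=(1,\dots,1)$, $C\subset R^m_+$ and $|y|\le\|y\|\le\sum_i|y_i|$.*

*Proof* Let $B$ be the set of linear functionals $\lambda$ that are nonnegative on $C$ and satisfy $\lambda(q)=1$. It is compact, it spans the dual space, and $\|y\|=\max_{\lambda\in B}|\lambda(y)|$. Choose $\lambda_1,\dots,\lambda_m\in B$ with maximal absolute determinant. By Cramer's rule, every $\lambda\in B$ is a combination of them with coefficients in $[-1,1]$. Take $y_i=\lambda_i(y)$. □

We use these coordinates from now on. Put $\mu(y)=\sum_i y_i$ and $H=\ker\mu$. Note that $\mu>0$ on $C\setminus\{0\}$.

A function $f:S\to Y$ is *strongly lower $C$-semicontinuous* if, for all $x\in S$ and $\eta>0$, we have $f\ge f(x)-\eta q$ on a neighborhood of $x$ in $S$. It is *strongly upper $C$-semicontinuous* if $-f$ has this property. The two properties together mean continuity.

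**Definition 2.1** [8] We write $f_n\overset{\Gamma_C}{\to}f$ if the following hold for all $x\in S$ and $\eta>0$:

(i) each neighborhood of $x$ contains, for all large $n$, a point $x_n$ with $f_n(x_n)\le f(x)+\eta q$;

(ii) on some neighborhood of $x$, we have $f_n\ge f(x)-\eta q$ for all large $n$.

Let $(S,f)$ be the problem of minimizing $f$ over $S$. For $\varepsilon\ge0$, set

$$\operatorname{Eff}(f)=\{x\in S:(f(x)-C\setminus\{0\})\cap f(S)=\emptyset\},$$

$$\operatorname{WEff}(f,\varepsilon q)=\{x\in S:(f(x)-\varepsilon q-\operatorname{int}C)\cap f(S)=\emptyset\},$$

and $\operatorname{WEff}(f)=\operatorname{WEff}(f,0)$.

**Definition 2.2** [5] Let $f_n\overset{\Gamma_C}{\to}f$. The problem $(S,f)$ is *extended Hadamard well-posed with respect to* $\{f_n\}$ if, for all sufficiently small $\varepsilon\ge0$,

$$\operatorname{Limsup}_n\operatorname{WEff}(f_n,\varepsilon q)\subset\operatorname{WEff}(f,\varepsilon q),$$

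where Limsup denotes the outer limit of sets.

**Lemma 2.2** *If $f$ is strongly lower $C$-semicontinuous, then for every $x\in S$ there is $x^*\in\operatorname{Eff}(f)$ with $f(x^*)\le f(x)$.*

*Proof* The set $\{x'\in S:f(x')\le f(x)\}$ is compact, and $\mu\circ f$ is lower semicontinuous. Any minimizer of $\mu\circ f$ on this set is efficient. □

We measure accuracy in two ways, one for the data and one for the solutions.

**Definition 2.3** Let $f,g:S\to Y$.

(i) $\rho_\Gamma(f,g)$ is the infimum of all $\delta>0$ such that for every $x\in S$ there are $x',x''\in S$ within distance $\delta$ of $x$ with

$$g(x')\le f(x)+\delta q,\qquad f(x'')\le g(x)+\delta q.$$

(ii) $\rho_E(f,g)$ is the Hausdorff distance, for the norm $\max\{|x|,\|y\|\}$, between $\{(x,f(x)):x\in\operatorname{Eff}(f)\}$ and $\{(x,g(x)):x\in\operatorname{Eff}(g)\}$.

Thus $\rho_\Gamma$ is the Hausdorff distance between the $C$-epigraphs. The next two propositions are vector versions of standard facts on epigraphical distances, see [11, Chap. 7].

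**Proposition 2.1** *Let $f$ be strongly lower $C$-semicontinuous. Then $f_n\overset{\Gamma_C}{\to}f$ if and only if $\rho_\Gamma(f,f_n)\to0$.*

*Proof* Assume that $\rho_\Gamma(f,f_n)\to0$. Condition (i) of Definition 2.1 is immediate. Given $x$ and $\eta$, choose $r\in(0,\eta/2)$ such that $f\ge f(x)-\frac\eta2q$ within distance $2r$ of $x$. If $\rho_\Gamma(f,f_n)<r$, then $f_n\ge f(x)-\eta q$ within distance $r$ of $x$. This proves (ii).

Conversely, assume $\Gamma_C$-convergence and fix $\delta>0$. Every $x$ has an open neighborhood $U_x$ of diameter at most $\delta$ on which $f\ge f(x)-\frac\delta2q$ and, for large $n$, $f_n\ge f(x)-\delta q$. For large $n$ there is also $x_n\in U_x$ with $f_n(x_n)\le f(x)+\frac\delta2q$. Hence every $z\in U_x$ satisfies

$$f_n(x_n)\le f(z)+\delta q,\qquad f(x)\le f_n(z)+\delta q.$$

Finitely many $U_x$ cover $S$, so $\rho_\Gamma(f,f_n)\le\delta$ for large $n$. □

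**Proposition 2.2** (i) *If $\rho_\Gamma(f,g)<\delta$ and $\varepsilon\ge0$, then every point of $\operatorname{WEff}(g,\varepsilon q)$ is within distance $\delta$ of a point of $\operatorname{WEff}(f,(\varepsilon+2\delta)q)$. The same holds with $f$ and $g$ interchanged.*

(ii) *If $f$ is strongly lower $C$-semicontinuous and $\rho_\Gamma(f,f_n)\to0$, then $(S,f)$ is extended Hadamard well-posed with respect to $\{f_n\}$.*

*Proof* (i) Let $x\in\operatorname{WEff}(g,\varepsilon q)$. Choose $x''$ within distance $\delta$ of $x$ with $f(x'')\le g(x)+\delta q$. Suppose that $f(z)\in f(x'')-(\varepsilon+2\delta)q-\operatorname{int}C$ for some $z$. Choosing $z'$ with $g(z')\le f(z)+\delta q$, we get $g(z')\in g(x)-\varepsilon q-\operatorname{int}C$, a contradiction.

(ii) Let $\bar x\in\operatorname{Limsup}_n\operatorname{WEff}(f_n,\varepsilon q)$. By (i), $\bar x$ is a limit of points $x_j\in\operatorname{WEff}(f,\varepsilon_jq)$ with $\varepsilon_j\to\varepsilon$. If $f(\bar x)-\varepsilon q-f(z)\in\operatorname{int}C$ for some $z$, lower semicontinuity gives $f(x_j)-\varepsilon_jq-f(z)\in\operatorname{int}C$ for large $j$. This is impossible. □

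*Remark 2.1* Upper semicontinuity is not needed in (ii). The example in [5, Remark 4.1(b)] does not show otherwise: the weak efficient set of its limit function is $(-\infty,0]$, and the inclusion examined there does hold.

**Definition 2.4** A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(r)/r$ is nonincreasing and $\omega(1)=1$. We put $\omega(0)=0$. The class $\mathcal F_\omega$ consists of all strongly lower $C$-semicontinuous $f:S\to Y$ such that

$$\|f(x)-f(x')\|\le\omega(|x-x'|),\qquad x,x'\in S.$$

A modulus is subadditive and satisfies $\omega(r)\ge r$ for $r\le1$. The modulus $\omega\equiv1$ imposes no continuity. Every bounded, strongly lower $C$-semicontinuous function has a positive multiple in its class.

For $r\le\delta$ we have $(\delta/r)(1+\omega(r)/\delta)\ge1+\omega(\delta)/\delta$. It follows from (1) that

$$M_\omega(\delta)=(1+\omega(\delta)/\delta)^k\quad\text{if }k\le d,\tag{3}$$

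and that, in all cases,

$$(1+\omega(r)/\delta)^k\ \ge\ M_\omega(\delta)\,\min\{1,r/\delta\}^{s}\quad\text{for every } r>0.\tag{4}$$

*Example 2.1* Let $\omega(r)=r^\alpha$ and $0<\delta\le1$. If $\alpha=0$, then $M_\omega(\delta)=(1+1/\delta)^k$. If $0<\alpha\le1$, restricting (1) to $\delta^{1/\alpha}\le r\le\delta$ changes the infimum by a factor of at most $2^k$. On this range the expression in (1) is comparable to $\delta^{d-k}r^{\alpha k-d}$, which is monotone in $r$. Evaluating at the endpoints gives, for all $0\le\alpha\le1$ and with $\beta$ as in (2),

$$c\,\delta^{-1/\beta}\le\delta^{-1}M_\omega(\delta)^{1/d}\le K\delta^{-1/\beta}.\tag{5}$$

We shall also use McShane's extension formula [6]. Let $\theta$ be nondecreasing and subadditive with $\theta(0)=0$. If a real function $u$ on $D\subset R^d$ satisfies $|u(x)-u(x')|\le\theta(|x-x'|)$, then $x\mapsto\inf_{z\in D}\{u(z)+\theta(|x-z|)\}$ extends $u$ to $R^d$ with the same estimate.

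## 3 Polynomial and Lipschitz approximation of vector-valued functions

In this section we prove the upper bounds. We first reduce the values of $f$ on a small cube to a short list. Then we show that a problem posed on a finite grid can be realized by a polynomial without creating new solutions.

**Lemma 3.1** *Let $A\subset Y$ be nonempty with $\|\cdot\|$-diameter at most $w$, and let $\eta>0$. There is $A'\subset A$ with at most $(2+4mw/\eta)^k$ elements such that every $a\in A$ has some $a'\in A'$ with $a'\le a+\eta q$. If no two points of $A$ differ by an element of $\operatorname{int}C$, one can also require $\|a-a'\|\le\eta$.*

*Proof* Put $\theta=\eta/(2m)$. Classify the points $a\in A$ by the integers $\lfloor(a_i-a_m)/\theta\rfloor$, $1\le i\le k$. There are at most $(2+2w/\theta)^k$ classes. From each class choose a point $a'$ whose last coordinate is within $\theta$ of the infimum over that class.

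If $a$ is in the class of $a'$, then $a-a'=tq+z$ with $t=a_m-a'_m\ge-\theta$ and $\|z\|\le k\theta$. Hence $a'\le a+m\theta q$. Under the additional hypothesis we must have $|t|\le k\theta$, so $\|a-a'\|\le2k\theta\le\eta$. □

For $N\ge2$, let $\vartheta_j=(2j-1)\pi/(2N)$ and $t_j=\cos\vartheta_j$, $1\le j\le N$. Put $Z_N=\{t_1,\dots,t_N\}^d$. Since $\arccos$ does not decrease distances, an open subinterval of $[-1,1]$ of length $\ell$ contains at least $N\ell/\pi-1$ of the points $t_j$.

**Lemma 3.2** *Let $y_z\in Y$ be given for $z\in Z_N$. There is a polynomial map $g$ of degree at most $4dN$ such that*

(i) *$g(z)=y_z$ for all $z\in Z_N$;*

(ii) *for every $x\in S\setminus Z_N$ there is $z\in Z_N$ with $|x-z|\le\pi/(2N)$ and $g(x)\in y_z+\operatorname{int}C$.*

*Proof* Let $T_N$ be the Chebyshev polynomial of degree $N$. The Hermite–Fejér polynomials

$$p_j(t)=(1-tt_j)\Big(\frac{T_N(t)}{N(t-t_j)}\Big)^2$$

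have degree $2N-1$, are nonnegative on $[-1,1]$, and sum to 1. Moreover, $p_j(t_j)=1$ and $p_j(t_i)=0$ for $i\ne j$ (see [2, Chap. 3]). At a point of $[-1,1]$ that is not a node, all of them are positive, and hence all are less than 1.

Let $t=\cos\vartheta$ with $0<|\vartheta-\vartheta_j|\le\pi/(2N)$. With $a=(\vartheta+\vartheta_j)/2$ and $b=(\vartheta-\vartheta_j)/2$, we obtain

$$p_j(t)=\frac{(\sin^2a+\sin^2b)\sin^2(2Nb)}{4N^2\sin^2a\,\sin^2b}\ge\frac{\sin^2(2Nb)}{(2Nb)^2}\ge\frac4{\pi^2}>\frac13.\tag{6}$$

For $z=(t_{j_1},\dots,t_{j_d})$ put $p_z(x)=\prod_ip_{j_i}(x_i)$. Choose $D>0$ with $\|y_z-y_{z'}\|\le D$ for all $z,z'$, and define

$$g=\sum_zp_zy_z+3^dD\sum_zp_z(1-p_z)\,q.$$

The degree bound and (i) are clear. Let $x\in S\setminus Z_N$. By (6), there is $z$ with $|x-z|\le\pi/(2N)$ and $3^{-d}<p_z(x)<1$. Since $\sum_{z'}p_{z'}=1$ and $y_{z'}-y_z\ge-Dq$, we get

$$g(x)-y_z\ \ge\ D\,(1-p_z(x))\,(3^dp_z(x)-1)\,q\in\operatorname{int}C.\qquad\square$$

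**Theorem 3.1** *Let $m\ge1$ and $0<r\le\delta\le1$. Assume that $f:S\to Y$ is strongly lower $C$-semicontinuous and that $\|f(x)-f(x')\|\le w$ whenever $|x-x'|\le r$. Then there is a polynomial map $g$ of degree at most $Kr^{-1}(1+w/\delta)^{k/d}$ such that*

(i) *$\rho_\Gamma(f,g)<\delta$;*

(ii) *$\operatorname{WEff}(g)=\operatorname{Eff}(g)$, this set is finite, and $g(\operatorname{Eff}(g))\subset f(\operatorname{Eff}(f))$;*

(iii) *$\rho_E(f,g)<\delta$.*

*Proof* Divide $S$ into equal closed cubes of side $\ell=2/\lceil5/r\rceil$, so that $r/3\le\ell\le2r/5$. Put $\eta=\delta/4$ and $P=(2+4mw/\eta)^k$.

For each cube $Q$, apply Lemma 3.1 to $f(Q)$ and to $f(Q\cap\operatorname{Eff}(f))$. Call the resulting sets $A_Q$ and $B_Q$, with $B_Q=\emptyset$ if $Q$ contains no efficient point. Each has at most $P$ elements, and the last assertion of the lemma applies to $B_Q$.

Let $N=\lceil\pi(1+(2P)^{1/d})/\ell\rceil$. Then $\pi/(2N)\le\ell$, and the interior of each cube contains at least $2P$ points of $Z_N$. Assign every node to one cube containing it. Give the nodes assigned to $Q$ values $y_z$ from

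$$B_Q\cup(A_Q+2\eta q),$$

using every element of this set at least once. Let $g$ be the polynomial of Lemma 3.2. Its degree satisfies the stated bound.

(i) If $x\in Q$, there is $a\in A_Q$ with $a\le f(x)+\eta q$. Hence some node $z\in Q$ satisfies $g(z)\le f(x)+3\eta q$. In the other direction, Lemma 3.2 and the choice of the values give

$$\forall x\in S\ \ \exists x''\in S:\quad |x-x''|\le2\ell,\quad f(x'')\le g(x).\tag{7}$$

Thus $\rho_\Gamma(f,g)\le\max\{3\eta,2\ell\}<\delta$.

(ii) By Lemma 3.2(ii), only nodes can be weak efficient for $g$. Consider a node with value $a+2\eta q$, where $a\in A_Q$. By Lemma 2.2, $a\ge f(x^*)$ for some $x^*\in\operatorname{Eff}(f)$. If $x^*\in Q^*$, then $f(x^*)\ge b-\eta q$ for some $b\in B_{Q^*}$. Hence $a+2\eta q\in b+\operatorname{int}C$. Since $b\in g(S)$, this node is not weak efficient.

Every remaining node has a value $b\in f(\operatorname{Eff}(f))$. If $g(x)\le b$, then (7) gives $f(x'')\le g(x)\le b$, which forces $g(x)=b$. So these nodes are efficient.

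(iii) By the proof of (ii), an efficient node assigned to $Q$ has the value $f(x^*)$ for some $x^*\in Q\cap\operatorname{Eff}(f)$. Conversely, for each $x^*\in Q\cap\operatorname{Eff}(f)$ there is $b\in B_Q$ with $\|b-f(x^*)\|\le\eta$, and $b$ is the value of an efficient node in $Q$. Therefore $\rho_E(f,g)\le\max\{\ell,\eta\}<\delta$. □

For Lipschitz approximation, the values must be visited in an economical order. The next lemma is a simple case of a cube-packing argument; compare [1].

**Lemma 3.3** *Let $k\ge1$ and $P\ge1$. There is a map $\gamma$ from a subset of $[0,1]^d$ into $[0,P]^k$, with Lipschitz constant at most $KP^{\max\{1,k/d\}}$, whose image comes within distance 1 of every point of $[0,P]^k$.*

*Proof* If $k\le d$, take $\gamma(x)=P(x_1,\dots,x_k)$. Let $k>d$, and let $l$ be the least positive integer with $2^{dl}\ge P$. Fix a bijection $b:\{0,\dots,2^k-1\}^d\to\{0,\dots,2^d-1\}^k$. Define

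$$a_i=2^{di}+(2^k-1)\sum_{j<i}a_j,\qquad 0\le i<l.$$

Then $\sum_{i<l}a_i=\sum_{i<l}2^{k(l-1-i)+di}\le2^{kl}$. To a word $(e_0,\dots,e_{l-1})$ with letters in the domain of $b$, associate

$$x=\sum_ia_ie_i\in[0,2^{k(l+1)}]^d,\qquad y=\sum_i2^{di}b(e_i).$$

If $i$ is the largest index at which two words differ, then $|x-x'|\ge2^{di}$ and $|y-y'|<2^{d(i+1)}$. So $x\mapsto y$ is a well-defined $2^d$-Lipschitz map onto $\{0,\dots,2^{dl}-1\}^k$. Rescale its domain into $[0,1]^d$ and truncate its coordinates at $P$. The Lipschitz constant is then at most $2^{d+k(l+1)}\le2^{d+2k}P^{k/d}$. □

We combine this lemma with a variant of the Pasch–Hausdorff envelope [11, Chap. 9], applied to the scalarization functional used in [3,5].

**Theorem 3.2** *Let $m\ge2$, $f\in\mathcal F_\omega$ and $0<r\le\delta\le1$. Put*

$$\Theta=\frac\delta r\Big(1+\frac{\omega(r)}\delta\Big)^{\max\{1,k/d\}}.$$

*There is $g:S\to Y$ with $\rho_\Gamma(f,g)<\delta$ and $\operatorname{Lip}g\le K\Theta$.*

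*Proof* We first construct $\psi:S\to Y$ with $\operatorname{Lip}\psi\le K\Theta$ such that

$$\forall x'\in S\ \ \exists x\in S,\ t\in R:\quad|x-x'|\le\delta/4,\quad\|\psi(x)-f(x')-tq\|\le\delta/4.\tag{8}$$

Divide $S$ into equal cubes $Q$ of side $\ell=2/\lceil8/r\rceil$, so that $2r/9\le\ell\le r/4$. Let $x_Q$ be the center of $Q$, and let $Q'$ be the concentric cube of side $\ell/2$. Put $\theta=\delta/(4m)$ and apply Lemma 3.3 with $P=1+4\omega(r)/\theta$. After rescaling and translating, we obtain a map $\gamma_Q$ from a subset of $Q'$ to $R^k$ with

$$\operatorname{Lip}\gamma_Q\le K\Theta,\qquad|\gamma_Q|\le2\omega(r)+\theta,$$

whose image comes within distance $\theta$ of every point of $[-2\omega(r),2\omega(r)]^k$.

On the domain of $\gamma_Q$, put $\psi=f(x_Q)+(\gamma_Q,0)$. For $x'\in Q$, the vector $f(x')-f(x_Q)$ is a multiple of $q$ plus a vector $(v,0)$ with $|v|\le2\omega(r)$. This gives (8).

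Two points in different cubes $Q'$ are at some distance $\tau\ge\ell/2\ge r/9$. Their values under $\psi$ differ by at most

$$\omega(2\tau)+2m(2\omega(r)+\theta)\le K\tau\,\frac{\omega(r)+\delta}{r}\le K\Theta\tau.$$

Extending each coordinate by McShane's formula yields the required $\psi$.

Now let $\kappa=4\omega(\delta)/\delta\le4\Theta$, and define $g(x)=\psi(x)+u(x)q$, where

$$u(x)=\inf_{x'\in S}\Big\{\xi\big(f(x')-\psi(x)\big)+\kappa\max\{|x-x'|-\delta/4,\,0\}\Big\}.$$

Then $\operatorname{Lip}g\le2\operatorname{Lip}\psi+\kappa\le K\Theta$.

If $\tau=|x-x'|\ge\delta/2$, the penalty term is at least $\kappa\tau/2\ge\omega(\tau)$. Such a point $x'$ does no better in the infimum than $x$ itself. Hence there is $x'$ with $|x-x'|\le\delta/2$ and $\xi(f(x')-\psi(x))\le u(x)+\delta/2$. This means that $f(x')\le g(x)+\frac\delta2q$.

Conversely, given $x'$, choose $x$ and $t$ as in (8). Then $u(x)\le-t+\delta/4$, so $g(x)\le f(x')+\frac\delta2q$. Thus $\rho_\Gamma(f,g)\le\delta/2$. □

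## 4 Optimal rates for Hadamard well-posed vector optimization problems

In this section $m\ge2$. We show that neither construction of Sect. 3 can be improved in the worst case. Two published results are needed.

**Lemma 4.1** [7, Theorem 3] *A subset of $R^d$ defined by polynomial inequalities $P_1\ge0,\dots,P_l\ge0$ with $\sum_i\deg P_i\le D$ has at most $\frac12(D+2)(D+1)^{d-1}$ connected components.*

**Lemma 4.2** [14] *For integers $1\le s\le k$ there are an injective map $\sigma:\mathbb Z^s\to\mathbb Z^k$ and a constant $A\ge1$ such that $|\sigma(i)-\sigma(i')|\le A|i-i'|^{s/k}$ for all $i,i'$.*

We normalize $\sigma(0)=0$ and take the identity when $s=k$.

Our extremal problems take many separated efficient values in each of many small cubes. The next lemma shows that a good approximation must do the same.

**Lemma 4.3** *Let $V\subset H$ be compact, let $\psi:S\to H$ be continuous, and put*

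$$f(x)=\psi(x)+\min_{v\in V}\|\psi(x)-v\|\,q.\tag{9}$$

*Let $\delta>0$, and let $V_0\subset V$ consist of $\nu\ge(4d+4)^d$ points such that $|v-v'|\ge5m\delta$ for $v\in V_0$ and $v'\in V\setminus\{v\}$. Let $I_1,\dots,I_J\subset[-1,1]$ be closed intervals at mutual distances greater than $2\delta$. Assume that $V_0\subset\psi(Q)$ for each product $Q=I_{j_1}\times\dots\times I_{j_d}$.*

*If $g:S\to Y$ is continuous and $\min\{\rho_\Gamma(f,g),\rho_E(f,g)\}<\delta$, then*

(i) *for each $Q$ and $v\in V_0$ there is $x_{Q,v}\in S$ within distance $\delta$ of $Q$ such that $|g(x_{Q,v})-v|\le2m\delta$;*

(ii) *if $g$ is a polynomial map, then $\deg g\ge\frac12J\nu^{1/d}$.*

*Proof* By (9), $f(S)\subset V+C$, so $\mu\circ f\ge0$. If $\psi(x)=v\in V$, then $f(x)=v$ and $\mu(f(x))=0$, so $x$ is efficient. Either of the two distance bounds therefore gives

$$g(S)\subset V-\delta q+C,\tag{10}$$

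and points $x_{Q,v}\in S$ within distance $\delta$ of $Q$ such that

$$g(x_{Q,v})\le v+\delta q.\tag{11}$$

In the case of $\rho_E$, we have used Lemma 2.2 for $g$ to obtain (10).

(i) By (10), $\mu\circ g\ge-m\delta$. Hence the vector $v+\delta q-g(x_{Q,v})\in C\subset R^m_+$ has coordinate sum at most $2m\delta$. All its coordinates lie in $[0,2m\delta]$, which proves (i).

(ii) Let $[a_j,b_j]$ be the closed $\delta$-neighborhood of $I_j$ in $[-1,1]$. These intervals are disjoint, and their union is the set where $p(t)=\prod_j(t-a_j)(t-b_j)$ is nonpositive. Put

$$W=\{x\in R^d:\ p(x_1)\le0,\ \dots,\ p(x_d)\le0,\ \mu(g(x))\le m\delta\}\subset S.$$

By (11), all the points $x_{Q,v}$ belong to $W$.

Let $x\in W$. By (10), there is $v'\in V$ such that $g(x)-v'+\delta q$ lies in $R^m_+$. Its coordinate sum is at most $2m\delta$, so $|g(x)-v'|\le2m\delta$. Thus $g(W)$ is covered by the closed $|\cdot|$-balls of radius $2m\delta$ centered in $V$.

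A ball centered in $V_0$ is at distance at least $m\delta$ from all the others. Consequently, the component of $W$ containing $x_{Q,v}$ is mapped into the ball centered at $v$. This component also lies in the product of the intervals $[a_j,b_j]$ corresponding to $Q$. Hence $W$ has at least $J^d\nu$ components.

By Lemma 4.1,

$$J\nu^{1/d}\le\deg g+2dJ+2\le\deg g+\tfrac12J\nu^{1/d}.\qquad\square$$

It remains to make $\nu$ as large as the modulus permits.

**Lemma 4.4** *There are $\Lambda\ge3$ and $c>0$, depending only on $d$ and $m$, with the following property. Let $\omega$ be a modulus, let $\delta>0$, and assume that $L=\Lambda\delta\le1$. Then there are an integer*

$$n_*\ge\max\{(4d+4)^d,\ cM_\omega(\delta)^{1/s}\},$$

*a set $V\subset H$ of $n_*^s$ points, and a continuous map $\psi:R^d\to H$ such that*

(i) *$|v-v'|\ge5m\delta$ for distinct $v,v'\in V$, and if $k\le d$, some pair satisfies $|v-v'|\ge5m\delta(n_*-1)$;*

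(ii) *$\|\psi(x)\|\le\frac12$ and $\|\psi(x)-\psi(x')\|\le\frac12\omega(|x-x'|)$ for all $x,x'$;*

(iii) *$V\subset\psi(Q)$ for every cube $Q=Lj+[0,L]^d$, $j\in\mathbb Z^d$.*

*Proof* Take $\sigma$ and $A$ from Lemma 4.2 and write $M=M_\omega(\delta)$. Put

$$B=20mkA,\qquad n_0=(4d+4)^d,\qquad\Lambda=Bn_0,$$

$$n_*=\max\Big\{n_0,\ \big\lfloor(M/(2B)^k)^{1/s}\big\rfloor\Big\},\qquad h=L/n_*.$$

The lower bound on $n_*$ holds because $\max\{1,\lfloor t\rfloor\}\ge t/2$. We claim that

$$\omega(r)\ge B\delta\,(r/h)^{s/k}\qquad\text{for }h\le r\le L.\tag{12}$$

If $n_*=n_0$, then $h=B\delta$, and (12) follows from $\omega(r)\ge r$ and $s\le k$. Otherwise $M\ge(2B)^kn_*^s$, and (4) gives

$$(1+\omega(r)/\delta)^k\ge M(r/L)^s\ge(2B)^k(r/h)^s.$$

Taking $k$th roots and using $B(r/h)^{s/k}\ge1$, we again obtain (12).

For $i\in\{0,\dots,n_*-1\}^s$, let $x^i=(hi,0)\in[0,L]^d$ and set $u(x^i)=5m\delta\,\sigma(i)\in R^k$. By Lemma 4.2 and (12),

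$$|u(x^i)-u(x^{i'})|\le\frac1{4k}\,\omega(|x^i-x^{i'}|).$$

The function $\omega_h(r)=\min\{\omega(r),r\omega(h)/h\}$ is nondecreasing, subadditive and continuous at 0, and it equals $\omega(r)$ for $r\ge h$. McShane's formula, applied to each coordinate, extends $u$ to $R^d$ with

$$|u(x)-u(x')|\le\frac{1}{4k}\,\omega_h(|x-x'|).$$

Define $E:R^k\to H$ by $Ez=(z,-\sum_lz_l)$. Then $|z|\le|Ez|$ and $\|Ez\|\le2k|z|$. With $\tau(t)=\operatorname{dist}(t,2L\mathbb Z)$, put

$$V=\{Eu(x^i)\}_i,\qquad\psi(x)=Eu(\tau(x_1),\dots,\tau(x_d)).$$

Property (i) holds because $\sigma$ is injective, and is the identity when $k\le d$. The function $\tau$ is 1-Lipschitz and maps each interval $[jL,(j+1)L]$ onto $[0,L]$. This gives (iii), the continuity of $\psi$, and the second estimate in (ii). Finally, $u(0)=0$ gives $\|\psi\|\le\omega(L)/2\le1/2$. □

We can now prove the main result.

**Theorem 4.1** *Let $m\ge2$. There are $c,K,\delta_0>0$, depending only on $d$ and $m$, such that the following hold for every modulus $\omega$ and every $0<\delta\le\delta_0$, with $M=M_\omega(\delta)$.*

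(i) *For every $f\in\mathcal F_\omega$ there is a polynomial map $g$ with*

$$\max\{\rho_\Gamma(f,g),\rho_E(f,g)\}<\delta,\qquad\deg g\le K\delta^{-1}M^{1/d},$$

*and there is a map $\tilde g$ with $\rho_\Gamma(f,\tilde g)<\delta$ and $\operatorname{Lip}\tilde g\le KM^{1/s}$.*

(ii) *There is a continuous $f\in\mathcal F_\omega$ such that every Lipschitz map $g$ with $\min\{\rho_\Gamma(f,g),\rho_E(f,g)\}<\delta$ satisfies $\operatorname{Lip}g\ge cM^{1/s}$. If such a $g$ is a polynomial map, then also $\deg g\ge c\,\delta^{-1}M^{1/d}$.*

*Proof* (i) Choose $r$ that attains the infimum in (1) up to a factor of 2. Theorem 3.1, with $w=\omega(r)$, gives $g$. If $k>d$, Theorem 3.2 with the same $r$ gives $\tilde g$. If $k\le d$, use Theorem 3.2 with $r=\delta$, together with (3).

(ii) Let $\delta_0=1/(2\Lambda)$. Take $L,n_*,V,\psi$ from Lemma 4.4 and define $f$ by (9). The distance to $V$ is 1-Lipschitz, so $f$ is continuous and belongs to $\mathcal F_\omega$.

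Apply Lemma 4.3 with $V_0=V$ and the intervals $[2jL,(2j+1)L]$, $0\le j<J$, where $J=\lfloor1/(2L)\rfloor\ge1/(4L)$. For a polynomial map $g$, it gives

$$\deg g\ge\tfrac12Jn_*^{s/d}\ge c\,\delta^{-1}M^{1/d}.$$

For the Lipschitz bound, fix one cube $Q$. The points $x_{Q,v}$, $v\in V$, lie in a cube of side $2L$, and

$$\|g(x_{Q,v})-g(x_{Q,v'})\|\ge|v-v'|-4m\delta.$$

If $k>d$, there are $n_*^d$ such points. Dividing the cube into $(n_*-1)^d$ equal parts shows that two of them are within distance $2L/(n_*-1)$. Their images are at least $m\delta$ apart.

If $k\le d$, Lemma 4.4(i) gives two of the points whose images are at least $m\delta(n_*-1)$ apart. In both cases,

$$\operatorname{Lip}g\ge\frac{m\delta(n_*-1)}{2L}\ge cM^{1/s}.\qquad\square$$

The function in Theorem 4.1(ii) depends on $\delta$. At an arbitrarily small loss, a single function serves for a whole sequence of accuracies.

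**Theorem 4.2** *Let $m\ge2$, let $\omega$ be a modulus, and let $\zeta(\delta)>0$ tend to 0 as $\delta\to0$. There are a continuous $f\in\mathcal F_\omega$ and positive numbers $\delta_j\to0$ such that every polynomial map $g$ with $\min\{\rho_\Gamma(f,g),\rho_E(f,g)\}<\delta_j$ satisfies*

$$\deg g\ge\zeta(\delta_j)\,\delta_j^{-1}M_\omega(\delta_j)^{1/d}.$$

*Proof* Choose disjoint open intervals $U_j\subset(0,1)$ and closed intervals $U'_j\subset U_j$ of lengths $\ell_j>0$. Choose Lipschitz functions $\chi_j:S\to[0,1]$ that equal 1 on $(U'_j)^d$ and vanish outside $U_j^d$. Fix $e\in H$ with $\|e\|=1$, and numbers $\gamma_j>0$ such that

$$\gamma_{j+1}\le\gamma_j/6,\qquad\sum_j\gamma_j(1+6\operatorname{Lip}\chi_j)\le1.$$

For small $\eta_j>0$, to be fixed below, let $V_j$ and $\psi_j$ be given by Lemma 4.4 with $\delta=\eta_j$. Put

$$\psi=\sum_j\gamma_j\chi_j(e+\psi_j),\qquad V=\{0\}\cup\bigcup_j\gamma_j(e+V_j),\qquad\delta_j=\gamma_j\eta_j.$$

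The series converges uniformly, and $V$ is compact. Since $r\le2\omega(r)$ for $r\le2$, Lemma 4.4(ii) gives $\|\psi(x)-\psi(x')\|\le\frac12\omega(|x-x'|)$ on $S$. Hence the function $f$ defined by (9) is continuous and belongs to $\mathcal F_\omega$.

The points of $\gamma_j(e+V_j)$ have norms in $[\gamma_j/2,3\gamma_j/2]$. Their $|\cdot|$-distance from the rest of $V$ is therefore at least $\gamma_j/(4m)$. This is at least $5m\delta_j$ when $\eta_j$ is small. Also, with $L_j=\Lambda\eta_j$ and $\eta_j$ small, $U'_j$ contains at least $\ell_j/(4L_j)$ intervals of the form $[2iL_j,(2i+1)L_j]$.

Apply Lemma 4.3 to these intervals, with $V_0=\gamma_j(e+V_j)$ and accuracy $\delta_j$. We obtain

$$\deg g\ge c\,\ell_j\,\eta_j^{-1}M_\omega(\eta_j)^{1/d}.$$

Replacing $r$ by $\gamma_jr$ in (1) shows that $M_\omega(\delta_j)\le\gamma_j^{-k}M_\omega(\eta_j)$. Thus

$$\deg g\ge c\,\ell_j\gamma_j^{1+k/d}\,\delta_j^{-1}M_\omega(\delta_j)^{1/d}.$$

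The factor $c\,\ell_j\gamma_j^{1+k/d}$ does not depend on the numbers $\eta_i$. It remains to take each $\eta_j$ so small that $\zeta(\delta_j)$ is below this factor. □

**Corollary 4.1** *Let $m\ge2$, let $\omega(r)=r^\alpha$ with $0\le\alpha\le1$, and let $\beta$ be given by (2).*

(i) *For every $f\in\mathcal F_\omega$ there are polynomial maps $f_n$ of degree at most $n$ such that $f_n\overset{\Gamma_C}{\to}f$ and $(S,f)$ is extended Hadamard well-posed with respect to $\{f_n\}$. Moreover, for all large $n$,*

$$\operatorname{WEff}(f_n)=\operatorname{Eff}(f_n),\qquad\rho_\Gamma(f,f_n)\le Kn^{-\beta},\qquad\rho_E(f,f_n)\le Kn^{-\beta}.$$

(ii) *There is a continuous $f\in\mathcal F_\omega$ for which no sequence of polynomial maps $f_n$ of degree at most $n$ satisfies $\rho_\Gamma(f,f_n)=O(n^{-\beta'})$ or $\rho_E(f,f_n)=O(n^{-\beta'})$ with any $\beta'>\beta$.*

*Proof* For (i), apply Theorem 3.1 with a nearly optimal $r$ in (1) and with $\delta$ a sufficiently large multiple of $n^{-\beta}$. By (5), the degree is at most $n$. Propositions 2.1 and 2.2 give the convergence and the well-posedness.

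For (ii), take $\zeta(\delta)=1/\log(2+1/\delta)$ in Theorem 4.2. A rate $O(n^{-\beta'})$ would give accuracy $\delta_j$ with degree $O(\delta_j^{-1/\beta'})$. By (5), this contradicts that theorem for large $j$. □

*Remark 4.1* (a) Scalarization does not predict these rates. The functionals of [5] are $\varphi_{x_0,\varepsilon}(y)=\xi(y-f(x_0))+\varepsilon$. If $\varphi$ is one of them, or a linear functional that is nonnegative on $C$, then $\varphi\circ f$ is bounded and lower semicontinuous for every $f\in\mathcal F_\omega$. Theorem 3.1 with $m=1$ approximates $\varphi\circ f$ at the rate $1/n$. For $\alpha<1$ and $m\ge2$, the function of Corollary 4.1(ii) admits no such rate.

(b) We can also say exactly what the continuity hypothesis of [5] contributes to the degree. If $f$ is continuous, Theorem 3.1 applies with $r=\delta$ and $w=o(1)$. The degree needed is then $o(\delta^{-1-(m-1)/d})$, rather than $O(\delta^{-1-(m-1)/d})$. Theorem 4.2 with $\omega\equiv1$ shows that this gain can be arbitrarily slow.

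(c) If $2\le m\le d+1$, the optimal Lipschitz constant has order $\omega(\delta)/\delta$ by (3), as for the scalar Pasch–Hausdorff envelope. For $\omega\equiv1$ and any $m\ge2$, it has order $\delta^{-\max\{1,(m-1)/d\}}$. In this class, then, Lipschitz approximation slows down only beyond $d+1$ criteria, whereas polynomial approximation already slows down with the second criterion.

*Example 4.1* For one variable, two criteria and $\omega\equiv1$, accuracy $\delta$ requires in the worst case a Lipschitz constant of order $\delta^{-1}$, but a degree of order $\delta^{-2}$. For $\frac12$-Hölder objectives in two variables, the optimal polynomial rates are $n^{-4/5}$, $n^{-2/3}$ and $n^{-4/7}$ for two, three and four criteria. From five criteria on, Jackson's rate $n^{-1/2}$ is optimal.

## References

1. Badger, M., Schul, R.: Square packings and rectifiable doubling measures. Discrete Anal. (2025)
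2. Cheney, E.W.: Introduction to Approximation Theory. McGraw-Hill, New York (1966)
3. Gutiérrez, C., Jiménez, B., Novo, V.: On approximate solutions in vector optimization problems via scalarization. Comput. Optim. Appl. **35**, 305–324 (2006)
4. Huang, X.X.: Stability in vector-valued and set-valued optimization. Math. Methods Oper. Res. **52**, 185–193 (2000)
5. Li, S.J., Zhang, W.Y.: Hadamard well-posed vector optimization problems. J. Glob. Optim. **46**, 383–393 (2010)
6. McShane, E.J.: Extension of range of functions. Bull. Am. Math. Soc. **40**, 837–842 (1934)
7. Milnor, J.: On the Betti numbers of real varieties. Proc. Am. Math. Soc. **15**, 275–280 (1964)
8. Oppezzi, P., Rossi, A.M.: A convergence for vector-valued functions. Optimization **57**, 435–448 (2008)
9. Oppezzi, P., Rossi, A.M.: A convergence for infinite dimensional vector valued functions. J. Glob. Optim. **42**, 577–586 (2008)
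10. Papadimitriou, C.H., Yannakakis, M.: On the approximability of trade-offs and optimal access of web sources. In: Proceedings of the 41st Annual Symposium on Foundations of Computer Science, pp. 86–92. IEEE (2000)
11. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
12. Royset, J.O.: Approximations and solution estimates in optimization. Math. Program. **170**, 479–506 (2018)
13. Sendov, B.: Hausdorff Approximations. Kluwer, Dordrecht (1990)
14. Stong, R.: Mapping $\mathbb Z^r$ into $\mathbb Z^s$ with maximal contraction. Discrete Comput. Geom. **20**, 131–138 (1998)
15. Timan, A.F.: Theory of Approximation of Functions of a Real Variable. Pergamon, Oxford (1963)
16. Warren, H.E.: Lower bounds for approximation by nonlinear manifolds. Trans. Am. Math. Soc. **133**, 167–178 (1968)
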